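# The exact price of positive-definiteness and likelihood in high-dimensional correlation matrix estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the dimension $p$ exceeds the sample size $n$, each Pearson correlation is efficient, yet the matrix they form is singular. Bagging and other repairs aim to keep the first property and remove the second. We determine how far any estimator can do so, for Gaussian data whose population spectrum lies in a fixed interval and has no other structure. Let $p/n\to\infty$, $\log p=o(n)$ and $0<b\le1$. If the out-of-sample deviance per variable exceeds that of the identity matrix by at most $1/b+\log b-1$, then the worst pairwise mean squared error is at least $(2b^2-o(1))\log(p/n)/n$. An average of the sample correlation matrix and the graphical lasso attains this frontier. We also find the exact minimax constant when all eigenvalues of the estimate must be at least $\delta$. For $p\ge2n$, this requirement is compatible with pairwise efficiency if and only if $\delta^2\min\{n,\log(p/n)\}\to0$. Finally, for every fixed $n\ge3$, Pearson's matrix has the least bias of all positive-semidefinite correlation estimators as $p\to\infty$.

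**Keywords** Sample correlation matrix · Positive-definiteness · Minimax risk · Graphical lasso · Bagging technique

## 1 Introduction

An estimated correlation matrix is used in two ways. Its entries measure association between particular genes or assets. Its inverse enters likelihoods, discriminant rules and portfolios. When $p>n$, the sample correlation matrix $R$ serves the first purpose efficiently and cannot serve the second.

Several repairs are available. Linear shrinkage (Ledoit and Wolf, 2004) is well conditioned but attenuates every correlation. Thresholding (Bickel and Levina, 2008) relies on sparsity and can lose positive-definiteness (Guillot and Rajaratnam, 2012). The graphical lasso maximizes the determinant over an entrywise neighbourhood of $R$ (Banerjee et al., 2008; Friedman et al., 2008). Zhao et al. (2014), Datta and Zou (2017) and Avella-Medina et al. (2018) project a pilot estimate in the entrywise maximum norm. Such a projection at most doubles the largest error, which gives the rate $\sqrt{\log p/n}$.

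Bongiorno (2020) and Wang et al. (2022) instead average $R$ over bootstrap resamples. Wang et al. set out the goal clearly: a positive-definite estimator that needs no structural assumption, keeps the pairwise efficiency of $R$, and balances squared error against likelihood. They also object to the bias of shrinkage. To our knowledge, it has not been determined whether this goal is attainable or what the best balance is.

We answer these questions over all estimators. Specifically, (a) we find the exact minimax pairwise risk under a lower bound on the eigenvalues; (b) we find the exact frontier between pairwise risk and out-of-sample likelihood; (c) we give the minimax rate for all $n$ and $p$, a necessary and sufficient condition for efficiency, and a sharp finite-sample bias bound. The optimal estimators are computed by convex programming. One consequence is that, when $p/n\to\infty$, every estimator with pairwise risk $O(1/n)$ has diverging out-of-sample deviance per variable. This includes Bagging.

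The closest lower bounds are the constrained risk inequality of Brown and Low (1996) and the trade-off between global and local risks in function estimation of Cai et al. (2007). We use their change-of-measure idea, with truncation as in Ingster and Suslina (2003). Our constraints, however, concern the spectrum and do not force a small risk at any parameter. We exploit them through a random semidefinite program. Subsampling of such programs was studied by Barak et al. (2011). Our calculation on the sphere follows the spectral argument of Hwang et al. (2023) for the rounding scheme of Briët et al. (2010). For the upper bounds we control a soft-thresholded noise matrix, as Deshpande and Montanari (2016) did in the spiked model with unspecified constants.

Section 2 defines the criteria and estimators, and Sect. 3 states the results. Section 4 applies them to existing methods, and Sect. 5 summarizes. Proofs of the lemmas and theorems are in Appendix A.

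## 2 Projection and averaging estimators

Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms. Let $\mathcal C_\delta$ be the set of symmetric $p\times p$ matrices $M\succeq\delta I$ with unit diagonal. Fix $0<\kappa<1<L<\infty$ and put
$$\mathcal F=\{\Lambda\in\mathcal C_\kappa:\Lambda\preceq LI\},\qquad \tau=\min\{1-\kappa,\,L-1\}.$$
The off-diagonal entries of matrices in $\mathcal F$ range over $[-\tau,\tau]$.

We observe $n\ge3$ independent rows from $N_p(\mu,D\Lambda D)$, where $p\ge2$, $D$ is positive diagonal and $\Lambda=(\lambda_{ij})\in\mathcal F$. An unlabelled supremum is over $\mu$, $D$ and $\Lambda$. An *estimator* is a possibly randomized statistic with values in $\mathcal C_0$.

**Definition 1** (Criteria) The pairwise risk, pairwise bias and predictive loss of $\hat\Lambda$ are
$$\mathcal R(\hat\Lambda)=\sup\max_{i,j}E(\hat\lambda_{ij}-\lambda_{ij})^2,\qquad \mathcal B(\hat\Lambda)=\sup\max_{i,j}|E\hat\lambda_{ij}-\lambda_{ij}|,$$
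$$\mathcal L(\hat\Lambda)=\sup E\Big[\frac1p\operatorname{tr}(\hat\Lambda^{-1}\Lambda)+\frac1p\log\det\hat\Lambda-1\Big].$$
A singular estimate has infinite predictive loss.

The bracket is the Gaussian deviance per variable on a new standardized observation, minus that of the identity matrix. We use new data because the in-sample likelihood is unbounded when $p\ge n$. We use the worst pair because an average over pairs rewards ignoring the data: $p^{-2}\|I-\Lambda\|_F^2\le L/p$ on $\mathcal F$.

**Definition 2** (Projection Estimator) $R^{\rm Proj}_\delta$ is any measurable minimizer of $\|M-R\|_{\max}$ over $M\in\mathcal C_\delta$. The minimum is denoted by $d_\delta$.

**Definition 3** (Averaging Estimator) For $b,t\in(0,1]$, the estimator $R^{\rm Avg}_{b,t}$ is given by Algorithm 1. Its second step is the graphical lasso with unpenalized diagonal.

**Algorithm 1** Averaging algorithm

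1. Compute the sample correlation matrix $R$.
2. Let $M_t$ maximize $\det M$ over $M\in\mathcal C_0$ with $\|M-R\|_{\max}\le t$.
3. Return $R^{\rm Avg}_{b,t}=(1-b)R+bM_t$.

## 3 Theoretical properties

Sections 3.1 and 3.2 concern the regime
$$p/n\to\infty,\qquad (\log p)/n\to0, \tag{1}$$
and use the threshold $t_0=\sqrt{2\log(p/n)/n}$. Throughout, $\nu=n-1$, and $C$ denotes constants independent of $n$ and $p$.

### 3.1 Positive-definiteness

The upper bounds rest on splitting the sampling noise into a part with small entries and a part with small operator norm.

**Lemma 1** *Assume (1) and fix $v,\eta,\epsilon>0$. Let $U,\tilde U$ be symmetric $p\times p$ matrices of norm at most $\sqrt L$ whose columns satisfy $\|u_iu_j^\top-\tilde u_i\tilde u_j^\top\|_F^2\le v$ for all $i,j$. Let $G$ be a standard Gaussian $\nu\times p$ matrix, and put*
$$W=G^\top G/\nu-I,\qquad N=UWU-\tilde UW\tilde U.$$
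*For large $n$, uniformly in $U,\tilde U$, with probability at least $1-p^{-3}$ we have $N=N_1+N_2$, where $N_1$ is symmetric with zero diagonal and*
$$\|N_1\|_{\max}\le(1+3\eta)\sqrt v\,t_0,\qquad \|N_2\|\le\epsilon.$$

For the lower bounds we view an estimate as a Gram matrix. Given a kernel $h$, a number $c\ge0$ and probability measures $\alpha,\beta$, define
$$Q^h_c(\alpha,\beta)=\sup_{f,g}\Big\{\iint h(x,y)\langle f(x),g(y)\rangle\,d\alpha\,d\beta+c\!\int\!\sqrt{1-|f|^2}\,d\alpha+c\!\int\!\sqrt{1-|g|^2}\,d\beta\Big\}.$$
Here and below, $f$ and $g$ are measurable maps into the unit ball of $\mathbb R^p$.

**Lemma 2** *Let $\gamma$ be a non-atomic probability measure and $h\in L^2(\gamma\otimes\gamma)$. If $\gamma_m,\gamma_m^*$ are the empirical measures of two independent samples of size $m$ from $\gamma$, then*
$$EQ_c^h(\gamma_m,\gamma_m^*)\le Q_c^h(\gamma,\gamma)+4\sqrt{\pi(c^2+\|h\|_2^2)/m}.$$

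The next lemma shows that, below the threshold $t_0$, only the linear part of a likelihood ratio matters to this program.

**Lemma 3** *Assume (1). Fix $\eta>0$ and a $k\times k$ matrix $\Theta$ with $\|\Theta\|_F=1$, and let $\theta=t_0/\sqrt{1+6\eta}$. Let $\gamma$ be the standard Gaussian law on $n\times k$ matrices. Under $P_0$ and $P_\pm$, let $(x,y)$ have independent Gaussian rows, marginals $\gamma$, and row cross-covariance $0$ and $\pm\theta\Theta$ respectively. There is a kernel*
$$h(x,y)=\theta\operatorname{tr}(x\Theta y^\top)+h_1(x,y)$$
*such that $\|h\|_2+\|h_1\|_2=o(\theta\sqrt p)$, $Q_0^{h_1}(\gamma,\gamma)=o(\theta)$, and*
$$E_0[hT]\ge(1-o(1))\lambda-\max_\pm\{E_\pm(T\mp\lambda)^2\}^{1/2} \tag{2}$$
*for every $\lambda\ge0$ and every bounded function $T$ of $(x,y)$ and independent extra randomness.*

For $0<\delta<\kappa$, define
$$c_\delta=\frac{(L-1)\sqrt{\kappa(\kappa-\delta)}+(1-\kappa)\sqrt{L(L-\delta)}}{L-\kappa},\qquad V(\delta)=1+(1-\delta)^2-2c_\delta^2.$$
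Concavity of $\sqrt{x(x-\delta)}$ gives $c_\delta\le\sqrt{1-\delta}$, so $V(\delta)\ge\delta^2$.

**Theorem 1** *Fix $0<\delta<\kappa$ and assume (1). Over all estimators with values in $\mathcal C_\delta$,*
$$\inf_{\hat\Lambda}\mathcal R(\hat\Lambda)=\big(2V(\delta)+o(1)\big)\frac{\log(p/n)}n.$$
*The estimator $R^{\rm Proj}_\delta$, which uses neither $\kappa$ nor $L$, attains this value.*

Every true matrix lies in the convex set $\mathcal C_\delta$, and $\mathcal R(R)\asymp1/n$. Requiring the estimate to lie in that set nevertheless raises the risk by an unbounded factor.

### 3.2 Mean squared error and likelihood

A good likelihood does not keep the smallest eigenvalue away from zero. We therefore need a measure of the bulk of the spectrum.

**Definition 4** (Spectral Mass) For $M\in\mathcal C_0$ with eigenvalues $\sigma_1,\dots,\sigma_p$, put $\omega(M)=p^{-1}\sum_i\min\{\sqrt{\sigma_i},1\}$. For an estimator, $w(\hat\Lambda)$ is the infimum of $E\omega(\hat\Lambda)$ over $\mu$ and $D$ when $\Lambda=I$.

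If $\hat\Lambda\in\mathcal C_\delta$, then $w(\hat\Lambda)^2\ge\delta$. Now let
$$\psi(b)=1/b+\log b-1\ge0.$$
At $\Lambda=I$ the predictive loss of $M$ is $p^{-1}\sum_i\psi(\sigma_i)$. The map $u\mapsto\psi(u^2)$ is convex and decreasing on $(0,1]$ and vanishes at $1$. Jensen's inequality therefore gives
$$\mathcal L(\hat\Lambda)\ge\psi\big(w(\hat\Lambda)^2\big). \tag{3}$$

**Lemma 4** *Let $x_1,\dots,x_p$ be independent with non-atomic law $\gamma$. Let $M\in\mathcal C_0$ be random, depending on them in any way, with $E\omega(M)\ge w\ge0$. Suppose that $\theta\ge0$ and*
$$\iint h\langle f,g\rangle\,d\gamma\,d\gamma\le\theta\|f\|_2\|g\|_2+\epsilon$$
*for all $f,g$. Then, for some $i\ne j$,*
$$E[h(x_i,x_j)M_{ij}]\le\theta(1-w^2)+\epsilon+15(\theta+\|h\|_2)/\sqrt p.$$

**Theorem 2** *Fix $0<b\le1$ and assume (1).*

*(i) Every estimator with $\mathcal L(\hat\Lambda)\le\psi(b)+o(1)$ satisfies*
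$$\mathcal R(\hat\Lambda)\ge\big(2b^2-o(1)\big)\frac{\log(p/n)}n.$$

*(ii) For every fixed $\eta>0$ and $t=(1+\eta)t_0$,*
$$\mathcal L(R^{\rm Avg}_{b,t})\le\psi(b)+o(1),\qquad \mathcal R(R^{\rm Avg}_{b,t})\le\big(2b^2(1+\eta)^2+o(1)\big)\frac{\log(p/n)}n.$$

Letting $\eta\to0$ slowly shows that the frontier is exact. Since $\psi$ maps $(0,1]$ onto $[0,\infty)$, it covers every fixed likelihood budget. At $b=1$, it says that the graphical lasso is asymptotically minimax among estimators that never predict appreciably worse than the identity.

### 3.3 Bias and efficiency

We now drop assumption (1). Let $\bar r_n(\rho)$ be the mean of a Pearson correlation with population value $\rho$. It is proportional to $\rho\,{}_2F_1(\frac12,\frac12;\frac{n+1}2;\rho^2)$, and $\bar r_n(1)=1$. Hence $0\le\bar r_n(\rho)\le\rho$ on $[0,1]$. Also, the entries of $R$ satisfy
$$nE(r_{ij}-\lambda_{ij})^2=(1-\lambda_{ij}^2)^2+o(1) \tag{4}$$
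uniformly on $\mathcal F$. Both formulas are classical (Hotelling, 1953).

**Theorem 3** *For all $n\ge3$, $p\ge2$, $0\le\rho\le\tau$ and every estimator,*
$$\mathcal B(\hat\Lambda)\ge\rho-\big(1-w(\hat\Lambda)^2\big)\bar r_n(\rho)-\frac{30}{(1-\rho^2)^{\nu/2}\sqrt p}.$$
*The bound already holds for matrices with a single correlated pair, of correlation $\pm\rho$, and for the bias in that entry.*

**Corollary 1** *For $0\le\delta\le1$, every estimator with values in $\mathcal C_\delta$ satisfies*
$$\mathcal B(\hat\Lambda)\ge\mathcal B\big((1-\delta)R+\delta I\big)-\frac{30}{(1-\tau^2)^{\nu/2}\sqrt p}.$$

*Proof* The bias of $(1-\delta)R+\delta I$ is $\max_{0\le\rho\le\tau}\{\rho-(1-\delta)\bar r_n(\rho)\}$. Apply Theorem 3 at a maximizer. □

Thus, as $p\to\infty$ with $n$ fixed, linear shrinkage has the least bias for its eigenvalue bound. In particular, $R$ has the least bias of all estimators. By contrast, a single correlation can be estimated without bias (Olkin and Pratt, 1958).

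Call a sequence of estimators *pairwise efficient* if, as $n\to\infty$,
$$nE(\hat\lambda_{ij}-\lambda_{ij})^2\le(1-\lambda_{ij}^2)^2+o(1)$$
uniformly in $i,j$ and the parameters. Put $\varepsilon_{n,p}^2=\min\{1,\,n^{-1}\log(2+p/n)\}$.

**Theorem 4** *(i) For all $n\ge3$, $p\ge2$ and $0\le\delta\le\kappa/2$, over estimators with values in $\mathcal C_\delta$,*
$$\inf_{\hat\Lambda}\mathcal R(\hat\Lambda)\asymp\mathcal R(R^{\rm Proj}_\delta)\asymp n^{-1}+\delta^2\varepsilon_{n,p}^2,$$
*with constants depending only on $\kappa$ and $L$.*

*(ii) Let $n\to\infty$, $p\ge2n$ and $\delta=\delta_n\in[0,1]$. A pairwise efficient estimator with values in $\mathcal C_\delta$ exists if and only if*
$$\delta^2\min\{n,\log(p/n)\}\to0.$$
*In that case $R^{\rm Proj}_\delta$ is pairwise efficient.*

## 4 Application

Take $p\ge2n$ and $\rho=\tau\varepsilon_{n,p}/2$ in Theorem 3. Since $(1-\rho^2)^{-\nu/2}\le e^{n\rho^2}\le(2p/n)^{1/4}$ and $\bar r_n(\rho)\le\rho$,
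$$\mathcal B(\hat\Lambda)\ge\frac\tau2\,w(\hat\Lambda)^2\,\varepsilon_{n,p}-\frac{36\,(n/p)^{1/4}}{\sqrt n}. \tag{5}$$

**Corollary 2** *If $p\ge2n$ and $\mathcal R(\hat\Lambda)\le C_0/n$, then for some $c=c(C_0,\tau)>0$,*
$$\mathcal L(\hat\Lambda)\ge c\sqrt{\min\{n,\log(p/n)\}}-1.$$
*This applies to the Bagging estimator with any number of resamples, where a constant resample is assigned the matrix $I$.*

*Proof* Since $\mathcal B\le\sqrt{\mathcal R}$, (5) gives $w(\hat\Lambda)^2\le C/(\sqrt n\,\varepsilon_{n,p})$. Now use (3) and $\psi(x)\ge1/(2x)-1$.

For Bagging we may take $\mu=0$ and $D=I$. The first and second moments of a resample are unbiased, with variance $O(1/n)$, as computed by Wang et al. (2022). Its correlation is a bounded function of these moments and is Lipschitz near their population values. It therefore has risk $O(1/n)$. Averaging over resamples cannot increase the risk. □

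No refinement of the resampling scheme can therefore combine root-$n$ accuracy with bounded predictive loss when $p/n\to\infty$.

Linear shrinkage has pairwise risk at least $\delta^2\tau^2$, so it keeps root-$n$ accuracy only when $\delta=O(n^{-1/2})$. For $p=n^a$ with $a>1$, the projection estimator remains fully efficient for every $\delta=o(1/\sqrt{\log n})$, and no estimator can do better.

## 5 Summary

Pairwise accuracy conflicts with both conditioning and predictive likelihood once $p/n\to\infty$. The price is a factor of order $\log(p/n)$ in mean squared error. We have found its exact constant under each constraint, together with estimators that attain it.

The lower bounds hold for every model that contains our Gaussian one. The matching constants are proved only for Gaussian data with bounded spectrum and $\log p=o(n)$. For arbitrary data and any $\Lambda\in\mathcal C_\kappa$, mixing $R$ with $\Lambda$ still gives $d_\delta\le(\delta/\kappa)\|R-\Lambda\|_{\max}$ for $\delta\le\kappa$. Exact risk constants for other distributions, and for $\log p\asymp n$, are not determined here.

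## Appendix A: proofs of Lemmas & Theorems

We use Gaussian concentration, the Gaussian Poincaré inequality, symmetrization and contraction (see Ledoux and Talagrand, 1991, for the last two), and the following published results.

- **(P)** (Pisier, 1986). Let $G,G^*$ be independent standard Gaussian vectors, $F$ a locally Lipschitz vector-valued map with $F(G)$ integrable, and $\Phi$ convex. Then $E\Phi(F(G)-EF(G))\le E\Phi(\frac\pi2\,dF(G)[G^*])$.
- **(B)** (Bandeira and van Handel, 2016). Let $\Gamma$ be a $p\times p$ zero-one matrix with at most $d$ ones in each row and column. Let $Z$ have independent standard Gaussian entries. Then the entrywise product satisfies $E\|\Gamma\circ Z\|\le C(\sqrt d+\sqrt{\log p})$.

**Proof of Lemma 1** Put $A=\log(p/n)$, $X=GU$, $\tilde X=G\tilde U$, and $t_j=(1+j\eta)\sqrt v\,t_0$ for $j=1,2,3$.

*Step 1: each column of $N$ has few large entries.* Fix $i$ and let $P$ project onto the span of $u_i,\tilde u_i$. With probability at least $1-p^{-20}$ we have $\|PWP\|\le C\sqrt{\log p/n}=o(1)$. Column $i$ of $N$ is $\zeta+\xi$, where
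$$\zeta=UPWu_i-\tilde UPW\tilde u_i,\qquad \xi=\nu^{-1}\big(UP^\perp G^\top Gu_i-\tilde UP^\perp G^\top G\tilde u_i\big).$$
On the stated event, $|\zeta|=o(1)$. Condition on $GP$, which determines that event and is independent of $GP^\perp$. Then $\xi$ is centred Gaussian, and for $a\in\mathbb R^p$,
$$\operatorname{Var}(a^\top\xi\mid GP)\le\frac{1+\|PWP\|}{\nu}\,\big\|u_i(Ua)^\top-\tilde u_i(\tilde Ua)^\top\big\|_F^2.$$
Its covariance thus has norm at most $C/n$ and diagonal at most $(1+\eta)v/n$. For $Z\sim N(0,s^2)$ we have $E(|Z|-t)_+^2\le s^2e^{-t^2/2s^2}$. Hence
$$E\big[\operatorname{dist}(\xi,[-t_1,t_1]^p)^2\mid GP\big]\le C(p/n)e^{-(1+\eta)A}=o(1).$$
By Gaussian concentration, column $i$ is within distance $o(1)$ of this cube, except with probability $2p^{-20}$. It then has at most $o(1)/(t_2-t_1)^2\le n/A$ entries exceeding $t_2$ in modulus.

*Step 2: small sets of columns have bounded norm.* The number of sets $J\subset\{1,\dots,p\}$ with $|J|\le n/A$ is at most $(epA/n)^{n/A}\le e^{3n}$. For each of them,
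$$\Pr\{\|X_J\|>\sqrt L(\sqrt\nu+\sqrt{|J|}+s)\}\le e^{-s^2/2},$$
and likewise for $\tilde X$. Take $s=3\sqrt n$. There is then an event $\Omega$ of probability at least $1-p^{-10}$ on which Step 1 holds for every $i$, and $\|X_J\|,\|\tilde X_J\|\le C\sqrt n$ for every such $J$.

*Step 3: the thresholded matrix has small norm.* Define
$$F_{ij}=\operatorname{sign}(N_{ij})(|N_{ij}|-t_2)_+,\qquad \Gamma_{ij}=1\{|N_{ij}|>t_2\}.$$
Almost surely $dF(G)[G^*]=Y+Y^\top-\tilde Y-\tilde Y^\top$, where $Y=\nu^{-1}\Gamma\circ((G^*U)^\top X)$ and $\tilde Y$ is defined with tildes. Given $G\in\Omega$, the matrix $Y$ is centred Gaussian. By Step 2, for every matrix $T$,
$$\operatorname{Var}(\langle T,Y\rangle\mid G)\le L\nu^{-2}\|X(T\circ\Gamma)^\top\|_F^2\le(C/n)\|T\circ\Gamma\|_F^2.$$
So the covariance of $Y$ is dominated by that of $\sqrt{C/n}\,\Gamma\circ Z$. Jensen's inequality and (B) give
$$E[\|Y\|\mid G]\le C\big(A^{-1/2}+\sqrt{\log p/n}\big)=o(1).$$
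Moreover, $\|Y\|$ has Gaussian concentration with variance parameter $C/n$. The same holds for $\tilde Y$.

Apply (P) with $\Phi(M)=(\|M\|-\epsilon/4)_+$. The event $\Omega$ contributes at most $Ce^{-n/C}$. Its complement contributes at most $Cp^{-4}$, by Cauchy–Schwarz and $E\|dF(G)[G^*]\|_F^2\le Cp^2$. Markov's inequality gives $\|F-EF\|\le\epsilon/2$ with probability at least $1-p^{-3}$.

Finally, $|EF_{ij}|\le E|N_{ij}|\le C/\sqrt n=o(t_0)$, so $\|N-F+EF\|_{\max}\le t_3$. Let $N_1$ be the off-diagonal part of $N-F+EF$. Then $\|N-N_1\|\le\epsilon/2+t_3\le\epsilon$. □

**Proof of Lemma 2** Fix $\alpha$ and put $v_f(y)=\int h(x,y)f(x)\,d\alpha(x)$. Maximizing over $g$ pointwise gives
$$Q_c^h(\alpha,\beta)=\sup_f\Big\{c\int\sqrt{1-|f|^2}\,d\alpha+\int\sqrt{c^2+|v_f|^2}\,d\beta\Big\}.$$
Let $(\zeta_0,\zeta)$ be standard Gaussian in $\mathbb R^{1+p}$. In the Hilbert space $\mathbb R\oplus L^2(\alpha)$, put $H(y)=(c,h(\cdot,y))$ and $s_f=(\zeta_0,\langle\zeta,f(\cdot)\rangle)$. Then
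$$\sqrt{c^2+|v_f(y)|^2}=\sqrt{\pi/2}\;E_\zeta|\langle s_f,H(y)\rangle|,\qquad E_\zeta\|s_f\|\le\sqrt2.$$
By homogeneity,
$$Q_c^h(\alpha,\gamma_m^*)-Q_c^h(\alpha,\gamma)\le\sqrt\pi\sup_{\|s\|\le1}\int|\langle s,H\rangle|\,d(\gamma_m^*-\gamma).$$
Symmetrization and one-sided contraction bound the expected supremum by
$$2E\Big\|\frac1m\sum_j\epsilon_jH(y_j)\Big\|\le2\sqrt{\big(c^2+\|h\|^2_{L^2(\alpha\otimes\gamma)}\big)/m},$$
where the $\epsilon_j$ are independent signs. Apply this conditionally with $\alpha=\gamma_m$, and then with the two arguments exchanged and $\alpha=\gamma$. Adding the bounds and using Jensen's inequality proves the lemma. □

**Proof of Lemma 3** Put $z=n^{-1/2}\operatorname{tr}(x\Theta y^\top)$ and $a=\sqrt n\,\theta$, so that $a\to\infty$ and $\theta\to0$. Let $\chi$ equal $1$ on $(-\infty,(1+\eta)a]$, equal $0$ on $[(1+2\eta)a,\infty)$, and be linear in between. With $\ell_\pm=dP_\pm/dP_0$, define
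$$h=\tfrac12\{\ell_+\chi(z)-\ell_-\chi(-z)\},\qquad h_1=h-az.$$
Under $P_\pm$, the variable $\pm z$ has mean $a$ and bounded variance. Hence $E_\pm\chi(\pm z)\to1$. Inequality (2) follows from
$$E_\pm[\pm T\chi(\pm z)]\ge\lambda E_\pm\chi(\pm z)-\{E_\pm(T\mp\lambda)^2\}^{1/2}.$$

*The norms.* For one row $(x_1,y_1)$, put $q=x_1^\top\Theta y_1$. The row likelihood ratio is $l=1+\theta q+\theta^2q_2+\cdots$, where $E_0q=E_0q_2=0$ and $E_0q^2=1$. The Gaussian integral $E_0[l^2e^{-\theta q}]$ is analytic near $\theta=0$ and equals $1-\theta^2/2+O(\theta^3)$. Since $\chi(z)^2\le e^{(1+2\eta)a^2-az}$, independence of the rows gives, for large $n$,
$$\|h\|_2^2\le E_0[\ell_+^2\chi(z)^2]\le\exp\{(\tfrac12+2\eta+o(1))a^2\}\le p/n=o(\theta^2p).$$
Also $\|az\|_2^2=\theta^2n=o(\theta^2p)$.

*The remainder.* The kernel $h_1$ is odd in each argument, so we may take $f$ and $g$ odd. With $\bar\chi=1-\chi$,
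$$E_0[h_1\langle f,g\rangle]=E_0[(\ell_+-az)\langle f,g\rangle]-E_+[\bar\chi(z)\langle f,g\rangle].$$
By Mehler's formula, the operator with kernel $\ell_+$ preserves Hermite degree and has norm at most $\theta^j$ on degree $j$. Its degree-one part has kernel $az$. The first term is therefore at most $\theta^3$.

For the second term, put $\Psi(x)=E_+[\bar\chi(z)g(y)\mid x]$. As $f$ has mean zero, the Poincaré inequality gives $|E\langle f,\Psi\rangle|^2\le E\|\nabla\Psi\|_F^2$. Regard $x,y$ as vectors in $\mathbb R^{nk}$. Then $z=x^\top Ky/\sqrt n$ with $\|K\|\le1$. Under $P_+$,
$$y=\theta K^\top x+\Sigma^{1/2}\xi,\qquad \Sigma=I-\theta^2K^\top K,$$
where $\xi$ is standard Gaussian and independent of $x$. Differentiating $\ell_+$ and $\bar\chi(z)$ gives, for each coordinate $r$,
$$\nabla\Psi_r=\theta K\Sigma^{-1/2}E_+[\bar\chi g_r\xi\mid x]+\frac{K\Sigma^{1/2}}{\sqrt n}E_+[\bar\chi'g_r\xi\mid x]+\frac{\theta KK^\top x}{\sqrt n}E_+[\bar\chi'g_r\mid x].$$
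Bessel's inequality gives $|E_+[\phi\xi\mid x]|^2\le E_+[\phi^2\mid x]$ for scalar $\phi$. Sum over $r$, using $|g|\le1$ and $|\bar\chi'|\le1/(\eta a)$:
$$E\|\nabla\Psi\|_F^2\le C\Big\{\theta^2E_+\bar\chi(z)^2+\frac{n^{-1}+k\theta^2}{\eta^2a^2}\Big\}=o(\theta^2).$$
This bound is uniform in $f$ and $g$. □

**Proof of Theorem 1**

*Upper bound.* By invariance, take $\mu=0$ and $D=I$. The sample covariance matrix has the law of $S=UG^\top GU/\nu$, where $U=\Lambda^{1/2}$. Put $D_S=\operatorname{diag}(S)^{1/2}$. Then $\|D_S-I\|=o(1)$ with probability at least $1-p^{-3}$.

Fix $\delta_1\in(\delta,\kappa)$ and let $\tilde U=(\Lambda-\delta_1I)^{1/2}$. The concave function $\sqrt{x(x-\delta_1)}$ lies above its chord on $[\kappa,L]$. Since $\lambda_{ii}=1$, this gives $u_i^\top\tilde u_i\ge c_{\delta_1}$. Consequently,
$$\|u_iu_j^\top-\tilde u_i\tilde u_j^\top\|_F^2=1+(1-\delta_1)^2-2(u_i^\top\tilde u_i)(u_j^\top\tilde u_j)\le V(\delta_1).$$
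Apply Lemma 1 with $\epsilon=(\delta_1-\delta)/2$. On its event,
$$S-N_1=\tilde UG^\top G\tilde U/\nu+\delta_1I+N_2\succeq(\delta+\epsilon)I.$$
For large $n$, except with probability $2p^{-3}$, the matrix $D_S^{-1}(S-N_1)D_S^{-1}$ therefore lies in $\mathcal C_\delta$. Its entries are within $(1+4\eta)\sqrt{V(\delta_1)}\,t_0$ of those of $R$. Always $d_\delta\le2$. Letting $\eta\downarrow0$ and $\delta_1\downarrow\delta$ gives
$$\sup Ed_\delta^2\le(V(\delta)+o(1))t_0^2. \tag{6}$$
The upper bound follows from (4) and Minkowski's inequality.

*Lower bound.* We may assume that $\mathcal R=\mathcal R(\hat\Lambda)\to0$. Take $\mu=0$ and $D=I$. Fix a power of two $k$, a $k\times k$ Hadamard matrix $H$, and numbers $\sigma_1,\dots,\sigma_k\in(\kappa,L)$ with mean one. Put
$$\tilde\sigma_\alpha=\sigma_\alpha-\delta,\qquad \Delta_{\alpha\beta}=k^{-1}\big(\sqrt{\sigma_\alpha\sigma_\beta}-\sqrt{\tilde\sigma_\alpha\tilde\sigma_\beta}\big)>0.$$
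Then
$$\|\Delta\|_F^2=1+(1-\delta)^2-2\Big(\frac1k\sum_\alpha\sqrt{\sigma_\alpha\tilde\sigma_\alpha}\Big)^2.$$
This is arbitrarily close to $V(\delta)$ if $k$ is large and the $\sigma_\alpha$ take two values close to $\kappa$ and $L$. Set $\bar\Delta=\Delta/\|\Delta\|_F$ and
$$J=\frac1k\sum_{\alpha,\beta}\bar\Delta_{\alpha\beta}\sqrt{\sigma_\alpha\sigma_\beta},\qquad \tilde J=\frac1k\sum_{\alpha,\beta}\bar\Delta_{\alpha\beta}\sqrt{\tilde\sigma_\alpha\tilde\sigma_\beta}.$$
Thus $J-\tilde J=\|\Delta\|_F$.

Let $m=\lfloor p/(2k)\rfloor$. Let $\Lambda_0$ consist of $2m$ diagonal blocks $k^{-1}H\operatorname{diag}(\sigma)H^\top$, padded by an identity block. Under $\Lambda_0$, column $s$ of data block $i$ is
$$k^{-1/2}\sum_\alpha H_{s\alpha}\sqrt{\sigma_\alpha}\,x_i^\alpha,$$
where the $x_i=(x_i^1,\dots,x_i^k)$ are independent with law $\gamma$.

For $i\le m<j$ and $s,s'\le k$, give $(x_i,x_j)$ the row cross-covariance $\pm\theta\Theta^{ss'}$. Here $\Theta^{ss'}_{\alpha\beta}=H_{s\alpha}H_{s'\beta}\bar\Delta_{\alpha\beta}$, and $\theta$ is as in Lemma 3. For large $n$ the resulting correlation matrix lies in $\mathcal F$, and its $(is,js')$ entry is $\pm\theta J$. With $h^{ss'}$ from Lemma 3, inequality (2) gives
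$$\Xi:=\frac1{m^2k^2}\sum_{i\le m<j}\sum_{s,s'}E_0\big[h^{ss'}(x_i,x_j)\hat\lambda_{is,js'}\big]\ge\theta J-o(\theta)-\sqrt{\mathcal R}. \tag{7}$$

Write $\hat\Lambda-\delta I$ as the Gram matrix of vectors $a_{is}$ in the unit ball. By Lemmas 2 and 3, the remainders $h_1^{ss'}$ contribute at most $o(\theta)$ to $\Xi$. To treat the linear parts, put
$$\bar a_{i\alpha}=k^{-1/2}\sum_sH_{s\alpha}a_{is},\qquad Z_\alpha=\frac1m\sum_{i\le m}x_i^\alpha\bar a_{i\alpha}^\top,\qquad Z_\beta^*=\frac1m\sum_{j>m}x_j^\beta\bar a_{j\beta}^\top.$$
Their contribution is $(\theta/k)\sum_{\alpha,\beta}\bar\Delta_{\alpha\beta}E_0\langle Z_\alpha,Z_\beta^*\rangle$.

Each entry of $E_0\hat\Lambda-\Lambda_0$ is at most $\sqrt{\mathcal R}$ in modulus. Hence $E_0|\bar a_{i\alpha}|^2\le\tilde\sigma_\alpha+k\sqrt{\mathcal R}$. Also $|\bar a_{i\alpha}|^2\le k$, and
$$\|Z_\alpha\|_F^2\le\frac{\|(x_1^\alpha,\dots,x_m^\alpha)\|^2}{m}\cdot\frac1m\sum_{i\le m}|\bar a_{i\alpha}|^2.$$
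The first factor tends to $1$ in $L^1$, because $m/n\to\infty$. Therefore $E_0\|Z_\alpha\|_F^2\le\tilde\sigma_\alpha+o(1)$, and likewise for $Z_\beta^*$. Cauchy–Schwarz gives $\Xi\le\theta\tilde J+o(\theta)$.

Comparison with (7) yields $\sqrt{\mathcal R}\ge\theta\|\Delta\|_F-o(\theta)$. Let $\eta\downarrow0$ and $\|\Delta\|_F^2\to V(\delta)$. □

**Proof of Lemma 4** Obtain $B$ from $M$ by replacing each eigenvalue $\sigma$ with $\min\{\sigma,1\}$. Then $M-B$ is the Gram matrix of vectors $a_i$ with $1-|a_i|^2=B_{ii}$. Moreover,
$$\sum_i\sqrt{B_{ii}}\ge\operatorname{tr}B^{1/2}=p\,\omega(M).$$
Let $m=\lfloor p/2\rfloor$. If $p$ is odd, discard an index minimizing $E\sqrt{B_{ii}}$. Split the remaining indices into sets $I_1,I_2$ of size $m$. The average of $E\sqrt{B_{ii}}$ over $I_1\cup I_2$ is at least $w$.

Take $c=\theta w$. The hypothesis and the arithmetic-geometric mean inequality give
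$$Q_c^h(\gamma,\gamma)\le\epsilon+\max_{0\le u\le1}\{\theta(1-u^2)+2\theta wu\}=\epsilon+\theta(1+w^2).$$
Use the vectors $a_i$ as a feasible point in Lemma 2. The two terms involving $c$ have total expectation at least $2\theta w^2$, so
$$\frac1{m^2}\sum_{I_1\times I_2}E[h(x_i,x_j)(M-B)_{ij}]\le\epsilon+\theta(1-w^2)+\frac{4\sqrt\pi(\theta+\|h\|_2)}{\sqrt m}.$$
Since $\|B\|\le1$, its $I_1\times I_2$ block has Frobenius norm at most $\sqrt m$. By Cauchy–Schwarz, the corresponding average for $B$ is at most $\|h\|_2/\sqrt m$. Add the two bounds, use $m\ge p/3$, and choose a pair whose value is at most the average. □

**Proof of Theorem 2** (i) By (3), $w(\hat\Lambda)^2\ge b-o(1)$. Take $h$ from Lemma 3 with $k=1$ and $\Theta=1$. Its linear part has operator norm $\theta$, so Lemma 4 applies with $\epsilon=o(\theta)$ to standard Gaussian data. It gives a pair with
$$E_0[h(x_i,x_j)\hat\lambda_{ij}]\le\theta(1-b)+o(\theta).$$
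Inequality (2) with $\lambda=\theta$ gives $\sqrt{\mathcal R(\hat\Lambda)}\ge b\theta-o(\theta)$. Let $\eta\downarrow0$.

(ii) Write $\hat\Lambda=R^{\rm Avg}_{b,t}$. The risk bound follows from $\|\hat\Lambda-R\|_{\max}\le bt$ and (4).

The matrix $(1-t)R+tI$ is feasible in Algorithm 1, so $M_t\succ0$. First-order optimality gives
$$\operatorname{tr}(M_t^{-1}M)\le p\quad\text{for every feasible }M. \tag{8}$$
In particular $\operatorname{tr}M_t^{-1}\le p/t$, so $p^{-1}\operatorname{tr}(M_t^{-1}\Lambda)\le L/t$ always.

Apply Lemma 1 with $U=\Lambda^{1/2}$, $\tilde U=0$, $v=1$, a small $\epsilon$, and $\eta/4$ in place of $\eta$. Except with probability $2p^{-3}$, the matrix
$$M=D_S^{-1}(S-N_1)D_S^{-1}=D_S^{-1}(\Lambda+N_2)D_S^{-1}$$
is feasible and satisfies $\|M-\Lambda\|\le2\epsilon$. Hence $M\succeq(1-2\epsilon/\kappa)\Lambda$. Use (8) and $\hat\Lambda\succeq bM_t$, and then let $\epsilon\downarrow0$. This gives
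$$\sup E\,p^{-1}\operatorname{tr}(\hat\Lambda^{-1}\Lambda)\le1/b+o(1).$$

Almost surely $R$ has rank $\nu$. The compressions of $\hat\Lambda$ to the range and kernel of $R$ have traces at most $p$ and $bp$. Fischer's determinant inequality and the arithmetic-geometric mean inequality give
$$\log\det\hat\Lambda\le\nu\log\frac p\nu+(p-\nu)\log\frac{bp}{p-\nu}=p\log b+o(p).$$
Together these bounds prove $\mathcal L(\hat\Lambda)\le\psi(b)+o(1)$. □

**Proof of Theorem 3** We first remove means and scales by a Hunt–Stein averaging argument. Write data column $j$ as $\mu_j\mathbf 1+D_{jj}z_j$. Let $\bar z_j$ be the mean of $z_j$. Let $u_j\in S^{\nu-1}$ and $l_j$ be the direction and log-length of $z_j$ after centring. The column is determined by
$$(u_j,\ \mu_j+D_{jj}\bar z_j,\ \log D_{jj}+l_j).$$
Draw the $\log D_{jj}$ uniformly from $[-K,K]$ and the $\mu_j$ uniformly from $[-e^{2K},e^{2K}]$, all independently. Let $M$ be the estimator evaluated at the artificial columns $(u_j,\mu_j,\log D_{jj})$.

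Given the $z_j$, the real and artificial inputs differ in total variation by at most $\sum_j(|\bar z_j|e^{-K}+|l_j|/K)$. As $K\to\infty$, the law of $M$ is therefore within $o(1)$ of the averaged law of $\hat\Lambda$, for every $\Lambda$. Note that $M$ depends only on the directions and on independent randomness.

Under $\Lambda=I$, the directions are independent and uniform. If only the pair $(i,j)$ has correlation $\pm\rho$, with $\rho>0$, their density is $\ell(\pm u_i^\top u_j)$, where
$$\ell(r)=(1-\rho^2)^{-\nu/2}E\exp\Big\{\frac{2\rho s_1s_2r-\rho^2(s_1^2+s_2^2)}{2(1-\rho^2)}\Big\}$$
and $s_1,s_2$ are independent $\chi_\nu$ variables. Put $h(u,v)=\frac12\{\ell(u^\top v)-\ell(-u^\top v)\}$. The Gaussian likelihood ratio has second moment $(1-\rho^2)^{-\nu}$. Jensen's inequality thus gives $\|h\|_2\le(1-\rho^2)^{-\nu/2}$.

The function $\ell$ is a positive mixture of functions $e^{ar}$ with $a>0$. By the Funk–Hecke formula, the kernel $e^{au^\top v}$ acts on spherical harmonics of degree $j$ with eigenvalue
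$$\Gamma(\nu/2)(2/a)^{\nu/2-1}I_{j+\nu/2-1}(a).$$
The modified Bessel function $I_s(a)$ is positive and decreasing in $s\ge0$. Since $h$ retains only odd degrees, its operator norm is its degree-one eigenvalue. This is $E_0[\ell(u^\top v)\,u^\top v]=\bar r_n(\rho)\le1$.

Lemma 4 now gives a pair for which
$$\tfrac12(E_\rho M_{ij}-E_{-\rho}M_{ij})=E_0[hM_{ij}]\le\big(1-w(\hat\Lambda)^2\big)\bar r_n(\rho)+\frac{30}{(1-\rho^2)^{\nu/2}\sqrt p}+o(1).$$
The left side is at least $\rho-o(1)$ minus the largest bias at these single-pair alternatives. Let $K\to\infty$. □

**Proof of Theorem 4**

*Upper bounds.* We claim that $\sup Ed_{\kappa/2}^2\le C\varepsilon_{n,p}^2$ for all $n,p$. Bound (6) holds along every sequence satisfying (1). So there is an integer $K$ for which the claim holds whenever $p\ge Kn$ and $\log p\le n/K$.

If $\log p>n/K$, then $\varepsilon_{n,p}$ is bounded below and the claim is trivial. If $p<Kn$, append independent variables until $p=Kn$. This cannot decrease $d_{\kappa/2}$, and it changes $\varepsilon_{n,p}$ by a bounded factor. The claim follows.

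Mixing $R$ with $R^{\rm Proj}_{\kappa/2}$ gives $d_\delta\le(2\delta/\kappa)d_{\kappa/2}$. With (4), this proves the upper bound in (i) and sufficiency in (ii).

*Lower bound in (i).* Le Cam's two-point bound, applied to $I$ and a single correlation $\tau/\sqrt n$, gives $\mathcal R\ge1/(Cn)$. This suffices when $p<2n$. Otherwise (5) gives $\tau\delta\varepsilon_{n,p}/2\le\sqrt{\mathcal R}+36/\sqrt n\le C\sqrt{\mathcal R}$.

*Necessity in (ii).* We use the differential inequality method of Hodges and Lehmann (1951). Let the pair $(i,j)$ have, up to fixed scales, covariance
$$\begin{pmatrix}\cosh u&\sinh u\\ \sinh u&\cosh u\end{pmatrix},$$
and let the other variables be independent. The correlation is $\tanh u$, and the Fisher information for $u$ is $n$. Every single-pair parameter lies on such a curve.

Let $\beta(u)$ be the bias of $\hat\lambda_{ij}$. Efficiency and the Cramér–Rao inequality give, uniformly for $|\tanh u|\le\tau$,
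$$n\beta^2+2(1-\tanh^2u)\beta'\le o(1).$$
Fix $c>0$. For large $n$, we have $\beta'\le-n\beta^2/4$ wherever $|\beta|\ge c/\sqrt n$. Start at such a point and move in the direction in which $|\beta|$ increases. Then $1/|\beta|$ decreases at rate at least $n/4$, and so vanishes within distance $4/(c\sqrt n)$. This is impossible, since $|\beta|\le2$. Hence $\beta=o(n^{-1/2})$, uniformly over these curves and $|\tanh u|\le\tau/2$.

By passing to subsequences, it suffices to treat two cases. If $p/n\to\infty$, the single-pair form of (5) gives $\delta\sqrt n\,\varepsilon_{n,p}\to0$, as required.

If $p/n$ is bounded, we must show that $\delta\to0$. Take zero means and unit scales, and let $\varphi_u$ be the data density. We have $E_u(\partial_u^2\varphi_u/\varphi_u)^2\le Cn^2$, and the risk is $O(1/n)$. Cauchy–Schwarz therefore gives $|\beta''|\le C\sqrt n$. Together with $\beta=o(n^{-1/2})$, Taylor's formula gives $\beta'(0)=o(1)$.

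Let $S_0$ be the uncentred sample second moment matrix. The score at $u=0$ is $n(S_0)_{ij}$. Thus, at $\Lambda=I$ and uniformly in $i\ne j$,
$$nE\big(\hat\lambda_{ij}-(S_0)_{ij}\big)^2=nE\hat\lambda_{ij}^2-2(1+\beta'(0))+1\le o(1).$$
The kernel of $S_0$ has dimension at least $p-n\ge p/2$. It follows that
$$\delta^2p/2\le E\|\hat\Lambda-S_0\|_F^2\le o(p^2/n)+2p/n=o(p).$$
Hence $\delta\to0$. □
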